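# The Optimal Prediction Horizon for the Bahncard Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far ahead a learning-augmented algorithm for the Bahncard problem needs to see. Earlier algorithms take either a complete predicted solution or a forecast for one validity period, and it was not known how much a short forecast must lose. We find the exact consistency–robustness frontier of randomized algorithms for every discount factor $\beta$, and we develop an algorithm, named PHT, that attains it with a finite prediction horizon. For robustness $R$, a horizon of $(1+o(1))R/(1-\beta^2)$ validity periods is necessary and sufficient. With a shorter horizon of $k$ periods, the optimal consistency is $1+(1+o(1))\frac{1-\beta}{2(1+\beta)k}$. Our main tool is a planning rule that halves the loss of the classical shifting technique. It also applies to menus of cards, parking permits, TCP acknowledgement and lot sizing.

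## 1 Introduction

A Bahncard costs $C$, lasts for time $T$, and lowers the price of each ticket bought during that time from $p$ to $\beta p$, where $0\le\beta<1$. In the Bahncard problem, a traveler learns of trips one at a time and must decide when to buy cards [1]. Since cards expire, the rent-or-buy decision recurs, and the date of one purchase affects the best date for the next. Without predictions, the optimal competitive ratio is $2-\beta$ for deterministic algorithms and $e/(e-1+\beta)$ for randomized ones [1, 2].

A learning-augmented algorithm also receives predictions, which may be wrong [3, 4]. Its *consistency* is its competitive ratio when they are correct, and its *robustness* is its ratio when they are arbitrary.

Bamas et al. [5] gave such an algorithm, PDLA, whose advice is a complete purchase schedule. Zhao et al. [6] objected that a good schedule requires a forecast over an unbounded timespan. Their algorithm PFSUM predicts only the total price of the next validity period, and is $2/(1+\beta)$-consistent and $1/\beta$-robust. Their proposal raises three questions. First, what is the best trade-off when the entire future is predicted? Second, can short-term predictions match it, and how far must they reach? Last, does the answer carry over to other recurring rent-or-buy problems?

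In this paper, we address these questions for randomized algorithms. An algorithm with *horizon* $k$ sees the predicted requests of the next $k$ validity periods. We write its robustness and consistency as
$$R=1+(1-\beta)\rho,\qquad c=1+(1-\beta)\varepsilon .$$
The optimal ratio without predictions corresponds to $\rho_0:=1/(e-1+\beta)$. For $\rho\ge\rho_0$, let $\varepsilon(\rho)\in(0,\rho_0]$ solve
$$(1+\rho-\beta\varepsilon)\,\ln\frac{1+\rho-\beta\varepsilon}{\rho}=1+(1-\beta)\varepsilon. \tag{1}$$
Let $\varepsilon^*(\rho,k)$ be the infimum of $\varepsilon$ over all $R$-robust algorithms with horizon $k$. We prove that, for an absolute constant $A$,
$$\max\Big\{\varepsilon(\rho),\ \frac{1}{(1+\beta)(2k+5)}\Big\}\ \le\ \varepsilon^*(\rho,k)\ \le\ \max\Big\{\varepsilon(\rho),\ \frac{1+A/\sqrt k}{2(1+\beta)k}\Big\}. \tag{2}$$
An optimal algorithm thus pays only the larger of two prices, one for robustness and one for the short horizon. This has the following consequences.

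- **Complete predictions.** Equation (1) is the exact frontier for $k=\infty$. It agrees with the guarantee of PDLA at $\beta=0$. As $R\to\infty$, its value of $c-1$ is $1-\beta$ times that of PDLA. For $\beta=1/2$ and $R=2$, PFSUM and PDLA guarantee consistency about $1.33$ and $1.15$, while the optimum is about $1.09$.
- **A critical horizon.** The same frontier is attained *exactly* once the horizon exceeds a threshold $k^*=\frac{R-1}{1-\beta^2}+O(\sqrt\rho)$, and it is not attained below $k^*$. Longer forecasts do not improve the trade-off at all.
- **Shorter horizons.** Below $k^*$, the bounds determine $c-1$ up to a factor $1+O(k^{-1/2})$.

The cost of our algorithm also degrades at most linearly with the prediction error.

The horizon term in (2) comes from a general theorem. Suppose that requests are served in consecutive blocks of bounded duration, and that splitting a block multiplies its cost by at most $1+\kappa$. Correct predictions with horizon $k$ then give ratio $1+(1+o(1))\kappa/(2k)$, whereas the standard bound for random shifting is $1+\kappa/k$. The new constant is optimal for every menu of Bahncards with a common validity period. For a single card, $1+\kappa=2/(1+\beta)$, which is the consistency of PFSUM.

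## 2 Related Work

**The Bahncard problem.** Fleischer [1] introduced the problem and settled its deterministic ratio. Karlin et al. [2] attained the optimal randomized ratio. Wang et al. [10] applied the problem to cloud reservations and proposed algorithms with a prediction window. Timm and Storandt [11] considered several kinds of cards. Close relatives include the parking permit problem [12, 13] and TCP acknowledgement [14].

**Learning-augmented algorithms.** For ski rental, the randomized trade-off of Purohit et al. [4] is optimal [5, 7]. For $\lambda\in(0,1]$, and in the limit of small ticket prices, PDLA has robustness $R=(e^\lambda-\beta)/(e^\lambda-1)$ and consistency $\lambda R/(1-\beta+\lambda\beta)$ [5]. This matches the ski-rental bound at $\beta=0$. We know of no earlier exact frontier for $\beta>0$. Drygala et al. [8] study how many correct predictions are needed, and [9] studies advice given as a sample of the trips.

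**Lookahead.** Our starting point is the shifting technique of Hochbaum and Maass [15]. Its online versions give ratios $1+O(1/k)$ for optimization with switching costs [16, 17] and for batching [19]. Ahlroth et al. [18] study deterministic lot sizing with lookahead.

Several of our ingredients are borrowed. The multiplicative update and its rounding come from the primal–dual method [22]. Running it at two speeds according to the advice is due to [5]; we add a separate stopping level for each speed. Trusting a forecast only after real demand has been observed is the idea behind PFSUM [6]. Combining the minimax theorem with a sample from the adversary's own distribution is familiar from Thompson sampling [20, 21]. Proposition 5.1 adapts the ski-rental lower bounds of [5, 7].

## 3 Preliminaries

We rescale time and money so that $T=1$ and $C=1-\beta$. An instance $\sigma$ is a finite set of requests $(t,p)$ with distinct times $t\ge0$. We write $\sigma(J)$ for the total price in a set of times $J$. A run of consecutive requests is identified with the smallest closed interval containing it.

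The prediction is a second instance $\hat\sigma$. At time $t$, an algorithm with horizon $k\in(0,\infty]$ knows $\sigma$ on $[0,t]$ and $\hat\sigma$ on $[0,t+k)$. The prediction error in $J$ is
$$\eta(J):=\sum_{t\in J}\big|\sigma(\{t\})-\hat\sigma(\{t\})\big|.$$
An algorithm is $R$-robust if $\mathbb E[\mathrm{ALG}]\le R\cdot\mathrm{OPT}$ for all fixed $\sigma,\hat\sigma$. It is $c$-consistent if $\mathbb E[\mathrm{ALG}]\le c\cdot\mathrm{OPT}$ whenever $\hat\sigma=\sigma$. All constants hidden by $O(\cdot)$ are absolute.

**Net cost.** The *net cost* $L$ of an algorithm is its number of cards plus the total price of its uncovered requests. Its actual cost is $\beta\sigma(\mathbb R)+(1-\beta)L$.

A *schedule* $S$ is a finite family of disjoint intervals, called cards, each contained in some $[t,t+1)$. Let $L_S(J)$ be the number of cards meeting $J$ plus the uncovered price in $J$. Define
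$$\mathrm{cost}_S(J)=\beta\sigma(J)+(1-\beta)L_S(J),\qquad W(J)=\min_S L_S(J),\qquad \mathrm{OPT}(J)=\min_S\mathrm{cost}_S(J).$$
We omit $J$ when it is the whole line. Since $W(J)\le\sigma(J)$, we have $W(J)\le \mathrm{OPT}(J)$. A hat denotes the same quantity for $\hat\sigma$, and each quantity differs from its hatted version by at most $\eta(J)$. For every $a$,
$$\mathbb E[\mathrm{ALG}]\le\big(1+(1-\beta)a\big)\mathrm{OPT}\iff \mathbb E[L]\le W+a\cdot\mathrm{OPT}. \tag{3}$$

We always choose optimal schedules in which each card begins and ends at a request and has total price greater than $1$. The *pieces* of such a schedule are its cards and its uncovered requests. A piece $q$ has net cost $L(q)$, equal to $1$ for a card and $p$ for a request. It satisfies $\mathrm{cost}(q)=\beta\sigma(q)+(1-\beta)L(q)\ge L(q)$.

**The frontier.** For $a>0$ and $b\ge0$, let
$$\Phi(a,b):=\int_0^b\frac{b-x}{a+x}\,dx=(a+b)\ln(1+b/a)-b .$$
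Equation (1) says that $\varepsilon=\Phi(\rho,1-\beta\varepsilon)$. Note that $1/3<\rho_0<1$.

**Lemma 3.1.** *The function $\varepsilon(\rho)$ is well defined, continuous and decreasing on $[\rho_0,\infty)$, with $\varepsilon(\rho_0)=\rho_0$. Writing $\varepsilon=\varepsilon(\rho)$ and $g=1-\beta\varepsilon$, we have:*

- *(a) $(g+\rho)\ln(1+g/\rho)=g+\varepsilon$ and $g\le(e-1)\rho$;*
- *(b) $\varepsilon\ge g-(e-2)\rho$ and $\rho_0-\varepsilon\le\rho-\rho_0$;*
- *(c) $2\rho\le1/\varepsilon\le2\rho+O(1)$.*

The proof is in Appendix A.1.

**Segmentation problems.** A *block* is a run of consecutive requests whose first and last times differ by less than $1$. In a *segmentation problem*, each block $B$ has a cost $w(B)\ge0$ that depends only on its requests, and the requests must be partitioned into blocks at minimum total cost. We assume:

- **(M)** $w(B')\le w(B)$ for every sub-block $B'$ of $B$.
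- **(S)** $w(B_1)+w(B_2)\le(1+\kappa)w(B)$ whenever $B$ is split into a prefix $B_1$ and a suffix $B_2$.

Condition (M) alone gives (S) with $\kappa=1$. An online algorithm must fix each block at the time of its first request.

Our main example is a menu of cards $(C_i,\beta_i)$ with $C_i>0$, all valid for time $1$. Here $w(B)=G(\sigma(B))$, where $G(\mu)=\min\{\mu,\min_i(C_i+\beta_i\mu)\}$. Any block can be served at this cost.

Conversely, any sequence of purchases induces a partition of no larger cost. Assign each covered request to the valid card with the smallest $\beta_i$, breaking ties by order of purchase, and make each uncovered request a singleton. The requests assigned to one card are consecutive. Indeed, a card preferred at an intermediate request but valid at neither of two outer ones would last less than unit time.

Since $G$ is concave, (S) holds with
$$\kappa=\max_{p>0}\frac{2G(p)}{G(2p)}-1. \tag{4}$$
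The maximum exists because the ratio is constant for small $p$ and nonincreasing for large $p$. For a single card it is attained at $p=1$, giving $\kappa=(1-\beta)/(1+\beta)$.

Three other problems satisfy (M).

- **Parking permits.** The time unit is the longest duration, and $w(B)$ is the price of the cheapest permit spanning $B$.
- **TCP acknowledgement.** Here $w(B)$ is $1$ plus the total delay until the last arrival in $B$. A batch spanning time at least $1$ can shed its first request at no extra cost, so blocks suffice.
- **Lot sizing with a fixed shelf life.** The time unit is the shelf life, and $w(B)$ is a fixed setup cost plus the holding cost from the first demand in $B$.

## 4 Algorithms with a Finite Prediction Horizon

In Sections 4.1 and 4.2, we consider an arbitrary segmentation problem and assume correct predictions. Section 4.3 returns to the Bahncard problem with arbitrary predictions.

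### 4.1 Initial Attempt

Let $k\ge1$ and draw $\theta$ uniformly from $[0,k)$. Cut the timeline at the times $\theta+jk$, and solve each stretch between cuts optimally. A block of the optimal partition is cut at most once, and with probability at most $1/k$. By (S), the ratio is at most $1+\kappa/k$.

This rule has two weaknesses. It places its cuts without using the requests it can see, and it has no protection against false predictions.

### 4.2 Second Attempt

Our second algorithm, PLAN, adjusts each cut using the requests just beyond it. Each possible future has its own optimal partition. We would like to cut at a boundary of one of them from which it is cheap to switch to the others. The analysis rests on the following inequality.

**Lemma 4.1.** *Let $f$ and $\tilde f$ be drawn independently from one distribution over finitely many step functions on an interval, each with average value at most $\omega$. Then*
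$$\mathbb E\Big[\min_t\max\{f(t),\tilde f(t)\}\Big]\le\omega .$$

*Proof.* Scale the interval to length $1$. After adding a nonnegative constant to each function, we may assume that all averages equal $\omega$. Take $M$ larger than all function values. The functions $v=M-f$ and $\tilde v=M-\tilde f$ are positive and have integral $V=M-\omega$. Put $K=\max_t\min\{v(t),\tilde v(t)\}$. We must show that $\mathbb E[K]\ge V$.

For $a\in[0,V)$, define the level $r(a)$ by $\int\min\{v,r(a)\}\,dt=a$. Let $S_a=\{t:v(t)>r(a)\}$, and let $\varphi_a=\mathbf 1_{S_a}/|S_a|$. The function $r$ is continuous, increasing and piecewise linear, with $r(0)=0$ and $r'(a)=1/|S_a|$ away from its breakpoints. Define $\tilde r,\tilde S_a,\tilde\varphi_a$ from $\tilde v$ in the same way.

Each $\varphi_a$ has integral $1$. By independence and the Cauchy–Schwarz inequality,
$$\mathbb E\int\varphi_a\tilde\varphi_a\,dt=\int\big(\mathbb E\,\varphi_a\big)^2dt\ge1\qquad\text{for every }a. \tag{5}$$

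Now fix $v,\tilde v$ and put $\psi=\min\{r,\tilde r\}$. If $\psi(a)\ge K$, then $S_a\cap\tilde S_a=\emptyset$. Moreover, for all but finitely many $a$,
$$\int\varphi_a\tilde\varphi_a\,dt=\frac{|S_a\cap\tilde S_a|}{|S_a||\tilde S_a|}\le\min\{r'(a),\tilde r'(a)\}\le\psi'(a).$$
It follows that
$$\int_0^V\!\!\int\varphi_a\tilde\varphi_a\,dt\,da\le\int_0^V\mathbf 1[\psi(a)<K]\,\psi'(a)\,da\le K .$$
Taking expectations and using (5) gives $\mathbb E[K]\ge V$. ∎

Let $d(x,y)$ be the optimal cost for the requests in $[x,y)$. For $x\le y\le z$ we have $d(x,z)\le d(x,y)+d(y,z)$. By (M), $d$ is monotone under inclusion of intervals.

A block *straddles* $t$ if it has a request before $t$ and a request at or after $t$. A partition is *open* at $t$ if none of its blocks straddles $t$. The last time up to $t$ at which a partition is open is either $t$ or the first request time of the straddling block. It therefore lies in $(t-1,t]$.

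**Lemma 4.2.** *Let $x\le s$, $m>0$ and $s'=s+m+2$. From the requests in $[x,s')$ one can compute a random time $\tau\in[x,s]$, with $\tau>s-1$, such that for every continuation of the input,*
$$\mathbb E\big[d(x,\tau)+d(\tau,\infty)\big]\le d(x,\infty)+\frac{\kappa\,d(s,s')}{2m}.$$

*Proof.* Let $Y$ consist of $s'$ and the request times in $(s'-1,s')$. For $y\in Y$, fix an optimal partition $P_y$ of $[x,y)$. Let $\tau_y$ be the last time up to $s$ at which $P_y$ is open. For $y,z\in Y$, define
$$\Lambda(y,z)=d(x,\tau_y)+d(\tau_y,z)-d(x,z).$$
This matrix depends only on the requests in $[x,s')$.

Whatever the continuation, an optimal partition of $[x,\infty)$ is open at some $z\in Y$. Then $d(x,\infty)=d(x,z)+d(z,\infty)$, and hence
$$d(x,\tau_y)+d(\tau_y,\infty)-d(x,\infty)\le\Lambda(y,z)\qquad\text{for all }y\in Y. \tag{6}$$

Let $I=[s+1,s'-1]$. For $t\in I$, let $f_y(t)$ be the cost of the block of $P_y$ that straddles $t$, or $0$ if there is none. We claim that
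$$\Lambda(y,z)+\Lambda(z,y)\le\kappa\max\{f_y(t),f_z(t)\}\qquad\text{for all }t\in I. \tag{7}$$
For each of $P_y$ and $P_z$, take the last time up to $t$ at which it is open. Let $u>s$ be the later of these two times. One partition is open at $u$. The other is either open at $u$ or straddles $u$ with the same block that straddles $t$. In the latter case, split that block at $u$. By (S), this adds at most the right side of (7) to the cost.

Now exchange the parts of the two partitions from $u$ onward. We obtain a partition of $[x,z)$ that is open at $\tau_y$, and a partition of $[x,y)$ that is open at $\tau_z$. Their costs are at least $d(x,\tau_y)+d(\tau_y,z)$ and $d(x,\tau_z)+d(\tau_z,y)$. This proves (7).

The blocks of $P_y$ that straddle points of $I$ lie inside $[s,s')$. The run of blocks from the first to the last of them is optimal for its own requests, so it costs at most $d(s,s')$. Each block straddles a set of times of length less than $1$. Thus $f_y$ has average at most $d(s,s')/m$ on $I$.

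Let $\nu$ be any distribution on $Y$, and draw $y,z$ independently from $\nu$. Symmetry, (7) and Lemma 4.1 give
$$\mathbb E\,\Lambda(y,z)=\tfrac12\,\mathbb E\big[\Lambda(y,z)+\Lambda(z,y)\big]\le\frac{\kappa\,d(s,s')}{2m}.$$
So every distribution over $z$ admits a reply $y$ with at most this expected loss. By the minimax theorem, one distribution over $y$ achieves the bound against every $z$, and it can be found by linear programming. Draw $y$ from it, set $\tau=\tau_y$, and apply (6). ∎

For $k>3$, PLAN uses $m=\sqrt{3k}-3$ and $H=k-\sqrt{3k}$. It draws $\theta$ uniformly from $[0,H)$, and sets $x_{-1}=0$ and $s_j=\theta+jH$. For $j=0,1,\dots$, it obtains the cut $x_j$ from Lemma 4.2 with $x=x_{j-1}$ and $s=s_j$. It then serves $[x_{j-1},x_j)$ optimally. Since $s_j+m+2<x_{j-1}+k$, all the requests needed for this are visible at time $x_{j-1}$.

**Theorem 4.3.** *For every segmentation problem and every $k>3$, PLAN has horizon $k$ and consistency at most*
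$$1+\frac{\kappa}{2(\sqrt k-\sqrt3)^2}.$$

*Proof.* By telescoping, the cost of PLAN exceeds $\mathrm{OPT}$ by
$$\sum_{j\ge0}\big[d(x_{j-1},x_j)+d(x_j,\infty)-d(x_{j-1},\infty)\big].$$
Apply Lemma 4.2 to each term, conditioned on $\theta$ and the earlier cuts, and then average over $\theta$. The expected excess is at most
$$\frac{\kappa}{2mH}\int_0^\infty d(s,s+m+2)\,ds .$$
A block of the optimal partition meets $[s,s+m+2)$ only for a set of $s$ of length at most $m+3$. By (M), the integral is at most $(m+3)\mathrm{OPT}$. Finally, $(m+3)/(mH)=(\sqrt k-\sqrt3)^{-2}$. ∎

PLAN is still not robust, because it may buy a card for trips that never occur. Feeding its schedule to an algorithm such as PDLA would multiply the two consistency bounds. To reach the frontier exactly, we must avoid paying both losses on the same requests.

### 4.3 PHT Algorithm

PHT (Plan, Hedge and Trust) treats short and long spells of travel differently. A short spell is visible in full, so it can be planned without loss and we pay only for hedging. During a long spell, hedging soon accumulates enough slack in the robustness bound to let us follow the plan directly. We then pay essentially only for planning.

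**Fractional purchases.** We describe PHT as buying fractions of cards at request times. Let $y$ be the total fraction currently valid; we always keep $y\le1$. The net cost of a request of price $p$ is the fraction bought plus the *fare* $(1-y)p$, with $y$ measured after the purchase. The purchases within any interval $[t,t+1)$ total at most $1$.

To round, draw $\zeta$ uniformly from $(0,1]$ and buy a card whenever the cumulative purchase reaches a point of $\zeta+\mathbb Z$. Each purchase probability equals the fraction bought, and each request is covered with probability $y$. So rounding preserves the expected cost.

An *$(a,b)$-step* serves a request of price $p$ as follows. An auxiliary variable $s$ runs from $0$ to $p$, and we buy at rate $dy/ds=y+a$ as long as $y<b$. Since $y$ does not decrease during the step, the fare is at most $\int_0^p(1-y)\,ds$.

Given $\rho\ge\rho_0$, put
$$\varepsilon=\varepsilon(\rho),\qquad g=1-\beta\varepsilon,\qquad h=1-\beta\rho .$$
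A *fast $\rho$-step* is a $(\rho,g)$-step, and a *slow $\rho$-step* is an $(\varepsilon,h)$-step.

**Lemma 4.4.** *Let $Q$ be any set of requests within an interval $[t,t+1)$. The following hold however the other requests are served.*

- *(i) An $(a,b)$-step on a request of price $p$ has net cost at most $(1+a)p$.*
- *(ii) If $Q$ is served by fast $\rho$-steps, its purchases total at most $g$ and its fares total at most $\varepsilon(1+\beta\sigma(Q))$. Its net cost is therefore at most $1+\varepsilon(1-\beta+\beta\sigma(Q))$.*
- *(iii) If each request of $Q$ is served by some $(a,b)$-step with $a\in[\varepsilon,\rho]$ and $b\in[h,g]$, the net cost of $Q$ is at most $1+\rho(1-\beta+\beta\sigma(Q))$.*

The proof is in Appendix A.2.

**The plan.** Assume that $k\ge k_0$, where $k_0$ is a sufficiently large absolute constant. Call a time $t\in\mathbb R$ *busy* if $\hat\sigma([t-2,t+2])>1$. The maximal intervals of busy times are closed and finite in number, and we call them *zones*. A zone is *short* if its length is less than $k-2$, and *long* otherwise.

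Every card of an optimal schedule for $\hat\sigma$ has predicted price greater than $1$, so it lies in a zone. Hence $\widehat W$ and $\widehat{\mathrm{OPT}}$ are the sums of their values on the zones, plus the predicted price outside the zones.

The plan $\Pi$ has no cards outside the zones. In a short zone, it is an optimal schedule for the predicted requests. In a long zone, it is obtained by running PLAN with horizon $k-2$ on the predicted requests of that zone. Blocks of price greater than $1$ become cards.

At time $t$, we know which times before $t+k-2$ are busy. So we know the type of the current zone and whether $t$ lies in a card of $\Pi$.

**Lemma 4.5.** *For every realization of $\Pi$ and every interval $J$ inside a long zone,*
$$\widehat W(J)\ge|J|/5-1\qquad\text{and}\qquad L_\Pi(J)\le\tfrac43W(J)+5+3\eta(J).$$

*Proof.* The interval $J$ contains $\lfloor|J|/5\rfloor$ closed intervals of length $4$ at mutual distance at least $1$. Each has a busy midpoint, so its predicted price exceeds $1$. No card meets two of them. This proves the first bound.

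Let $N$ be the number of cuts of PLAN in $J$. Since $x_j\in(s_j-1,s_j]$, we have $N\le|J|/H+2$. For $k_0$ large, $H\ge15$, so the first bound gives $N\le\widehat W(J)/3+3$.

At most two cards of $\Pi$ meet $J$ without lying in it. The pieces of $\Pi$ inside $J$ form at most $N+1$ runs separated by cuts, and each run is optimal for its predicted requests. Splitting an optimal schedule for $J$ at the cuts adds at most $N$ cards. Hence
$$\widehat L_\Pi(J)\le\widehat W(J)+N+2\le\tfrac43\widehat W(J)+5.$$
Removing the hats adds at most $\frac73\eta(J)$. ∎

**Serving the requests.** Set
$$\delta=\frac{\rho-\rho_0}{2},\qquad \rho'=\rho-\delta,\qquad \varepsilon'=\varepsilon(\rho'),\qquad \alpha=\min\{1,18\delta\}.$$
By Lemma 3.1, $\varepsilon\le\varepsilon'\le\rho'\le\rho$ and $\varepsilon'=O(\varepsilon)$. A request is served in one of two ways.

- To *hedge* a request, use a fast step if it lies in a card of $\Pi$, and a slow step otherwise. Use $\rho'$-steps in long zones and $\rho$-steps elsewhere.
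- To *trust* a request, raise $y$ to $1$ if it lies in a card of $\Pi$ or has price greater than $1$. Otherwise, buy nothing.

PHT tosses one coin at the start. With probability $1-\alpha$, it performs the *cautious run*, which hedges every request. With probability $\alpha$, it performs the *trusting run*, defined as follows.

The *interior* of a long zone $[a,b]$ is $[a+1,b-1]$, and the two remaining intervals are its *margins*. All requests outside the interiors are hedged. The requests of each interior are processed in consecutive *rounds* with two parts.

1. **Warm-up.** Hedge each request as long as $\mathrm{OPT}$ of the round so far, including the current request, is less than $218$.
2. **Trust.** Trust the subsequent requests of the round. After each one, let $J$ be the trust part so far. If the net cost paid on $J$ exceeds $\frac43W(J)+8$, end the round.

The last round also ends when the interior ends. A trusted request has net cost at most $1$. Therefore every trust part $J$ has net cost at most
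$$\tfrac43W(J)+9. \tag{8}$$

**Proposition 4.6** (Robustness). *For all $\sigma$ and $\hat\sigma$, PHT satisfies $\mathbb E[L]\le W+\rho\cdot\mathrm{OPT}$.*

*Proof.* Fix $\Pi$ and an optimal schedule for $\sigma$. Let $\mathcal Q$ be the set of its pieces that contain a request in the interior of a long zone. Each such piece lies entirely in that zone. Give each piece $q$ the budget
$$b(q)=\begin{cases}L(q)+\rho'\,\mathrm{cost}(q)&q\in\mathcal Q,\\ L(q)+\rho\,\mathrm{cost}(q)&q\notin\mathcal Q.\end{cases}$$
In either run, the hedged requests of $q$ have net cost at most $b(q)$. This follows from Lemma 4.4(i) and (iii), applied with $\rho'$ for $q\in\mathcal Q$ and with $\rho$ otherwise. The ranges in (iii) for $\rho$ include both kinds of $\rho'$-step. So the cautious run pays at most $\sum_qb(q)$.

Let $n$ be the number of rounds of the trusting run with a nonempty trust part. At most two pieces meet a trust part $J$ without lying in it, so $W(J)\le2+\sum_{q\subseteq J}L(q)$. The pieces inside $J$ contain no hedged requests, and they satisfy $b(q)\ge\frac43L(q)$ because $\rho'>1/3$. By (8), the trusting run pays at most $\sum_qb(q)+12n$.

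Each of these $n$ rounds $J$ satisfies
$$218\le\mathrm{OPT}(J)\le\beta\sigma(J)+(1-\beta)\sum_{q\subseteq J}L(q)+2 .$$
Summing over them gives $\sum_{q\in\mathcal Q}\mathrm{cost}(q)\ge216n$. Consequently,
$$\mathbb E[L]\le\sum_qb(q)+12\alpha n\le W+\rho\cdot\mathrm{OPT}-216\delta n+12\alpha n\le W+\rho\cdot\mathrm{OPT}.\qquad∎$$

For the consistency analysis, put
$$\varepsilon_k:=\frac1{2(1+\beta)(\sqrt{k-2}-\sqrt3)^2}.$$

**Proposition 4.7** (Long zones). *There is an absolute constant $A_1$ such that the expected net cost of the trusting run in a long zone $Z$ is at most*
$$\widehat W(Z)+\big(\varepsilon_k+A_1\varepsilon/k\big)\widehat{\mathrm{OPT}}(Z)+O(\eta(Z)).$$

*Proof.* On a trust part $J$, the run buys at most one unit in each planned card and pays no fares there. It pays at most $p$ for any other request of price $p$. Its net cost is thus at most $L_\Pi(J)$. By Lemma 4.5, the test in part 2 can end a round only if $\eta(J)>1$. Hence $Z$ has at most $1+\eta(Z)$ rounds.

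Now consider all requests of $Z$. In each planned card, the purchases total at most $1$. Fares there arise only from hedged requests, and Lemma 4.4(ii) bounds them. Outside the planned cards, a hedged request costs at most $(1+\varepsilon')p$ and a trusted one at most $p$. The net cost in $Z$ is therefore at most
$$L_\Pi(Z)+\varepsilon'\sum_J\big(L_\Pi(J)+\beta\sigma(J)\big), \tag{9}$$
where $J$ ranges over the warm-ups and the two margins.

A warm-up has $\mathrm{OPT}(J)<218$. A margin has predicted price at most $1$, because the times just outside $Z$ are not busy. So it has $\mathrm{OPT}(J)\le1+\eta(J)$. Both $W(J)$ and $\beta\sigma(J)$ are at most $\mathrm{OPT}(J)$. By Lemma 4.5, each summand in (9) is $O(1+\eta(J))$. Thus (9) is at most
$$\widehat L_\Pi(Z)+O(\varepsilon)+O(\eta(Z)).$$

Theorem 4.3 with $\kappa=(1-\beta)/(1+\beta)$, together with (3), gives $\mathbb E[\widehat L_\Pi(Z)]\le\widehat W(Z)+\varepsilon_k\widehat{\mathrm{OPT}}(Z)$. Lemma 4.5 gives $\widehat{\mathrm{OPT}}(Z)\ge(k-7)/5$, so the $O(\varepsilon)$ term is at most $(A_1\varepsilon/k)\widehat{\mathrm{OPT}}(Z)$. ∎

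**Proposition 4.8** (Consistency). *If $\varepsilon_k+A_1\varepsilon/k\le\varepsilon$, then PHT satisfies $\mathbb E[L]\le W+\varepsilon\cdot\mathrm{OPT}+O(\eta)$.*

*Proof.* We first show that the expected net cost in each long zone $Z$ is at most
$$\widehat W(Z)+\varepsilon\cdot\widehat{\mathrm{OPT}}(Z)+O(\eta(Z)). \tag{10}$$
If $\alpha=1$, this follows from Proposition 4.7.

Suppose that $\alpha=18\delta<1$, so that $\rho'=O(1)$. By Lemma 4.4(i) and (iii), the cautious run pays at most $W(Z)+\rho'\mathrm{OPT}(Z)$ in $Z$. For $k_0$ large, the coefficient $\varepsilon_k+A_1\varepsilon/k$ of the trusting run is at most $1/6$. After averaging the two runs, the coefficient of $\widehat{\mathrm{OPT}}(Z)$ is at most
$$\rho'-18\delta\big(\rho'-\tfrac16\big)\le\rho'-3\delta=\rho_0-(\rho-\rho_0)\le\varepsilon,$$
by Lemma 3.1(b). This proves (10).

Let $Z_0$ be the complement of the long zones. There, Lemma 4.4(i) and (ii) bound the net cost by $L_\Pi(Z_0)+\varepsilon\,\mathrm{cost}_\Pi(Z_0)$. Since $\Pi$ is optimal for $\hat\sigma$ on $Z_0$, (10) also holds for $Z_0$. Sum over $Z_0$ and the long zones, and remove the hats at a further cost of $O(\eta)$. ∎

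Combining these propositions gives the guarantee of PHT.

**Theorem 4.9.** *There is an absolute constant $A$ with the following property. Let $0\le\beta<1$, $\rho\ge\rho_0$ and $k\in(0,\infty]$, and let $\bar\varepsilon$ be the upper bound in (2). Some algorithm with horizon $k$ satisfies, for all $\sigma$ and $\hat\sigma$,*
$$\mathbb E[\mathrm{ALG}]\le\min\Big\{\big(1+(1-\beta)\rho\big)\mathrm{OPT},\ \ \big(1+(1-\beta)\bar\varepsilon\big)\mathrm{OPT}+O(\eta)\Big\}.$$

*Proof.* If $\bar\varepsilon\ge\rho_0$, ignore the predictions and use a $(\rho_0,1-\beta\rho_0)$-step for every request. Lemma 4.4 gives $L\le W+\rho_0\mathrm{OPT}$. For $A$ large, this case includes all $k<k_0$.

Otherwise, Lemma 3.1 provides $\tilde\rho\in[\rho_0,\rho]$ with $\varepsilon(\tilde\rho)=\bar\varepsilon$. Run PHT with parameter $\tilde\rho$. If $k=\infty$, there are no long zones. For finite $k\ge k_0$, taking $k_0\ge2A_1$, we have
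$$\frac{\varepsilon_k}{1-A_1/k}=\frac{1+O(k^{-1/2})}{2(1+\beta)k}\le\bar\varepsilon$$
when $A$ is large. The result follows from Propositions 4.6 and 4.8 and (3). ∎

## 5 Lower Bounds

We show that each of the two terms in (2) is unavoidable.

**Proposition 5.1** (Price of robustness). *For $\rho\ge\rho_0$, every $(1+(1-\beta)\rho)$-robust algorithm has consistency at least $1+(1-\beta)\varepsilon(\rho)$, even with $k=\infty$.*

*Proof.* Let $\varepsilon=\varepsilon(\rho)$, $g=1-\beta\varepsilon$ and $\lambda=\ln(1+g/\rho)$. By Lemma 3.1(a), $\lambda\le1$. Let $\hat\sigma$ consist of $n\ge2$ requests of price $\Delta=\lambda/n$ in $[0,1/2)$, followed by a request of price $1$ at time $1/2$.

On input $\sigma=\hat\sigma$, let $y_j$ be the probability that the algorithm holds a card when it serves request $j$. It behaves identically up to that point if the real input stops after request $j\le n$. On that shorter input, $W=\mathrm{OPT}=j\Delta$. Robustness and (3) give
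$$y_j+\Delta\sum_{i\le j}(1-y_i)\le(1+\rho)j\Delta .$$

Put $z_j=\rho+\Delta\sum_{i\le j}(y_i+\rho)$. The inequality says that $y_j+\rho\le z_j$. Thus $z_j-z_{j-1}\le\Delta z_j$, and as $n\to\infty$,
$$z_n\le\rho(1-\Delta)^{-n}=\rho+g+o(1).$$
It follows that $\Delta\sum_{i\le n}y_i\le g-\rho\lambda+o(1)$.

On the full input, $W=1$ and $\mathrm{OPT}=1+\beta\lambda$. The algorithm pays net cost at least $1$ for a card or for the last request, in addition to its earlier fares. By Lemma 3.1(a),
$$\mathbb E[L]-W\ge\Delta\sum_{i\le n}(1-y_i)\ge(1+\rho)\lambda-g-o(1)=\varepsilon(1+\beta\lambda)-o(1).$$
The claim follows from (3). ∎

**Proposition 5.2** (Price of a short horizon). *Consider any menu of cards with a common validity period, and let $\kappa$ be given by (4). Every algorithm with horizon $k<\infty$ has consistency at least $1+\kappa/(2k+5)$. Every deterministic one has consistency at least $1+\kappa/(k+3)$.*

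*Proof.* Let $p$ attain the maximum in (4), and put $D=G(2p)/2$. Then $G(p)=(1+\kappa)D$. The function $x\mapsto G(x+p)-G(x)$ equals $(1+\kappa)D$ at $0$ and $(1-\kappa)D$ at $p$. So there is $p_0\in[0,p]$ with $G(p_0+p)=G(p_0)+D$. Since $G(p_0+p)\le2D$, we have $G(p_0)\le D$.

Let $n=\lfloor k\rfloor+2$, and choose $\xi\in[1/2,1)$ with $(n-1)\xi\ge k$. The instance $\sigma_N$ has a request of price $p_0$ at time $0$, and requests of price $p$ at times $\xi,2\xi,\dots,N\xi$. We use $N\in\{n-1,n\}$, with correct predictions.

Blocks are singletons or adjacent pairs. A partition with $j$ singletons among the last $N$ requests costs exactly
$$G(p_0)+ND+j\kappa D .$$
We can make $j=0$ by pairing the first two requests exactly when $N$ is odd. Hence $\mathrm{OPT}(\sigma_N)=G(p_0)+ND\le(N+1)D$. The opposite choice forces $j\ge1$.

Up to and including time $\xi$, the two instances look the same to the algorithm. By then, its purchases determine whether the first two requests share a block in the induced partition. Its expected excess costs on the two instances therefore sum to at least $\kappa D$. The two optimal costs sum to at most $(2n+1)D\le(2k+5)D$, which proves the first bound.

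A deterministic algorithm pays an excess of at least $\kappa D$ on one of the instances, whose optimal cost is at most $(k+3)D$. ∎

Thus the constant in Theorem 4.3 is optimal for every such menu, and deterministic algorithms lose asymptotically at least twice as much. For a single card, we obtain the main result.

**Theorem 5.3.** *The bounds (2) hold for all $0\le\beta<1$, $\rho\ge\rho_0$ and $k\in(0,\infty]$. In particular, $\varepsilon^*(\rho,\infty)=\varepsilon(\rho)$, and the critical horizon $k^*:=\inf\{k:\varepsilon^*(\rho,k)=\varepsilon(\rho)\}$ satisfies*
$$\frac{R-1}{1-\beta^2}-\frac52\ \le\ k^*\ \le\ \frac{R-1}{1-\beta^2}+O(\sqrt\rho).$$

*Proof.* The bounds (2) follow from Theorem 4.9 and Propositions 5.1 and 5.2. Put $k_1=1/(2(1+\beta)\varepsilon(\rho))$. By (2), $k_1-5/2\le k^*\le k_1+A\sqrt{k_1}$. By Lemma 3.1(c),
$$\frac{\rho}{1+\beta}\le k_1\le\frac{\rho}{1+\beta}+O(1).$$
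Finally, $\rho/(1+\beta)=(R-1)/(1-\beta^2)$. ∎

## 6 Discussions and Conclusions

Short-term predictions achieve the same consistency–robustness trade-off for the Bahncard problem as predictions of the entire future. The horizon they need grows linearly with $R$, and Theorem 5.3 gives its leading constant. This supports the proposal of Zhao et al. [6] and quantifies its limit. Theorem 4.3 extends the planning bound to every segmentation problem.

Below the critical horizon, our bounds match only asymptotically in $k$. We have not optimized $A$, and we do not determine the exact randomized ratio for small horizons such as $k=1$. PHT also uses predicted times and prices, which is more information than the single sum used by PFSUM. It remains open whether the $O(\sqrt\rho)$ term can be replaced by a constant, and whether deterministic algorithms can attain $1+(1+o(1))\kappa/k$.

## References

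[1] R. Fleischer. On the Bahncard problem. *Theoretical Computer Science* 268(1), 2001.

[2] A. R. Karlin, C. Kenyon, and D. Randall. Dynamic TCP acknowledgment and other stories about $e/(e-1)$. *Algorithmica* 36(3), 2003.

[3] T. Lykouris and S. Vassilvitskii. Competitive caching with machine learned advice. ICML, 2018.

[4] M. Purohit, Z. Svitkina, and R. Kumar. Improving online algorithms via ML predictions. NeurIPS, 2018.

[5] É. Bamas, A. Maggiori, and O. Svensson. The primal-dual method for learning augmented algorithms. NeurIPS, 2020.

[6] H. Zhao, X. Tang, P. Chen, and S. Deng. Learning-augmented algorithms for the Bahncard problem. NeurIPS, 2024. arXiv:2410.15257.

[7] A. Wei and F. Zhang. Optimal robustness-consistency trade-offs for learning-augmented online algorithms. NeurIPS, 2020.

[8] M. Drygala, S. G. Nagarajan, and O. Svensson. Online algorithms with costly predictions. AISTATS, 2023.

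[9] Learning-augmented rent-or-buy with a sample. ICML, 2026. icml.cc/virtual/2026/poster/66128.

[10] W. Wang, B. Li, and B. Liang. To reserve or not to reserve: Optimal online multi-instance acquisition in IaaS clouds. ICAC, 2013.

[11] M. Timm and S. Storandt. On the multi-kind BahnCard problem. ATMOS, 2020.

[12] A. Meyerson. The parking permit problem. FOCS, 2005.

[13] C. Coester and A. Turoczy. Primal-dual online algorithms for the parking permit problem. arXiv:2607.08262, 2026.

[14] D. R. Dooly, S. A. Goldman, and S. D. Scott. On-line analysis of the TCP acknowledgment delay problem. *Journal of the ACM* 48(2), 2001.

[15] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM* 32(1), 1985.

[16] M. Lin, Z. Liu, A. Wierman, and L. L. H. Andrew. Online algorithms for geographical load balancing. IGCC, 2012.

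[17] Y. Lin, G. Goel, and A. Wierman. Online optimization with predictions and non-convex losses. arXiv:1911.03827, 2019.

[18] L. Ahlroth, A. Schumacher, and H. Haanpää. On the power of lookahead in online lot-sizing. *Operations Research Letters* 38(6), 2010.

[19] D. Christou, J. Chen, N. Sharma, A. Akella, S. Chawla, and S. Shakkottai. Online batching with lookahead: Adversarial limits and stochastic gains. arXiv:2610.16013, 2026.

[20] W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika* 25, 1933.

[21] S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT, 2015.

[22] N. Buchbinder, K. Jain, and J. Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. ESA, 2007.

## A Appendix

### A.1 Proof of Lemma 3.1

The function $\Phi(a,b)$ decreases in $a$ and increases in $b$, and $\Phi(a,(e-1)a)=a$. Consider
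$$F(\rho,\varepsilon)=\varepsilon-\Phi(\rho,1-\beta\varepsilon)\qquad\text{on }[\rho_0,\infty)\times[0,\rho_0].$$
It is continuous and strictly increasing in each variable. Since $1-\beta\rho_0=(e-1)\rho_0$, we have $F(\rho_0,\rho_0)=0$. Thus $F(\rho,0)<0\le F(\rho,\rho_0)$. Existence, uniqueness, continuity and monotonicity of $\varepsilon(\rho)$ follow.

**(a)** The identity restates (1). Since $\varepsilon\le\rho$, it gives $\ln(1+g/\rho)\le1$.

**(b)** Apply the tangent inequality $u\ln u\ge2u-e$ at $u=1+g/\rho$. By (a), $g+\varepsilon\ge2(g+\rho)-e\rho$, which is the first claim. Equivalently, $(1+\beta)\varepsilon\ge1-(e-2)\rho$. Subtracting this from $(1+\beta)\rho_0=1-(e-2)\rho_0$ gives
$$(1+\beta)(\rho_0-\varepsilon)\le(e-2)(\rho-\rho_0),$$
and the second claim follows.

**(c)** The integral defining $\Phi$ gives
$$\frac{g^2}{2(\rho+1)}\le\varepsilon\le\frac1{2\rho}.$$
Since $g\ge1-\beta\rho_0\ge1-1/e$ and $1-g\le1/(2\rho)$, we have $g^{-2}=1+O(1/\rho)$. The claim follows. ∎

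### A.2 Proof of Lemma 4.4

The net cost of a step is at most $\int_0^p(dy/ds+1-y)\,ds$. The integrand equals $1+a$ while the step is buying, and $1-y$ otherwise. This proves (i).

For (ii) and (iii), let $X$ be the amount bought so far at requests of $Q$. These purchases are valid at all later requests of $Q$, so $X\le y$. While a step is buying, $ds=dX/(y+a)$ and $y<g$. In particular, $X$ never exceeds $g$.

**Part (ii).** Write $1-y=\beta\varepsilon+(g-y)$. The second term is positive only while the step is buying. The fares therefore total at most
$$\beta\varepsilon\sigma(Q)+\int\frac{g-y}{y+\rho}\,dX\le\beta\varepsilon\sigma(Q)+\int_0^g\frac{g-X}{X+\rho}\,dX=\beta\varepsilon\sigma(Q)+\varepsilon .$$

**Part (iii).** Subtract $\beta\rho$ from the cost integrand. What remains is $h+a$ while the step is buying, and $h-y\le0$ otherwise. Since $h+\rho=1+(1-\beta)\rho$, it suffices to prove
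$$\int\frac{h+a}{y+a}\,dX\le h+\rho. \tag{11}$$

**Case I: $h\le0$.** The integrand equals $1-(y-h)/(y+a)$, which is nondecreasing in $a$. It is thus at most $(h+\rho)/(y+\rho)\le(h+\rho)/(X+\rho)$. The integral is at most $(h+\rho)\ln(1+g/\rho)$, and Lemma 3.1(a) gives (11).

**Case II: $h>0$.** Now
$$\frac{h+a}{y+a}\le\frac{h+a}{X+a}\le1+\frac{\max\{h-X,0\}}{X+\varepsilon},$$
so the integral is at most $g+\Phi(\varepsilon,h)$. Put $\Psi(b)=\Phi(\varepsilon,b)+g-b$. We need $\Psi(h)\le\rho$.

The function $\Psi$ is convex, since $\Psi''(b)=1/(\varepsilon+b)$. Also, $h=g-\beta(\rho-\varepsilon)$ lies in $[b_0,g]$, where $b_0=\max\{0,\,g-\rho+\varepsilon\}$. So it suffices to check the two endpoints.

For the right endpoint, the integral formula shows that $a\,\Phi(a,g)$ increases in $a$. Hence $\varepsilon\,\Phi(\varepsilon,g)\le\rho\,\Phi(\rho,g)=\rho\varepsilon$, and $\Psi(g)\le\rho$.

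For the left endpoint, if $b_0=0$, then $\Psi(0)=g\le\rho-\varepsilon$. If $b_0>0$, Lemma 3.1(a) and (b) give
$$(e-2)\varepsilon\ge(e-2)g-(e-2)^2\rho=g-\rho+(3-e)\big((e-1)\rho-g\big)\ge g-\rho .$$
Thus $b_0\le(e-1)\varepsilon$, and
$$\Psi(b_0)\le\Phi\big(\varepsilon,(e-1)\varepsilon\big)+\rho-\varepsilon=\rho .$$
This proves (11) and the lemma. ∎
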